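# Early Stopping at Its Worst: The Price of Stopping on the Loss in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that will be recalibrated after training can be stopped either on its loss or on its refinement error, the loss that remains after recalibration. For ridge logistic regression on a Gaussian mixture with $p/n\to r$, Berta, Holzmüller, Jordan and Bach found numerically that the second rule lowers the final cross-entropy by up to 25%. We determine how large this gain can be in their model, allowing any bounded, positive covariance spectrum. For every $r>0$, the relative gain can be arbitrarily close to 100%. For $r\ge 1/2$, the absolute gain can approach its maximum $\log 2$: every iterate with a moderate loss is close to random guessing, while late iterates are almost perfect after temperature scaling. These examples hold for gradient descent as well as for the ridge path. For the ridge path we prove a matching upper bound, so the worst-case absolute gain is of order $\min(r,1)$. Finally, on the limiting ridge path, never stopping keeps at least a fraction $1/\pi$ of the best sharpness, and this constant is optimal.

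## 1 Introduction

The usual way to choose a training epoch or a regularization strength is to minimize a held-out loss. This loss measures both how well the model separates the classes and whether its confidence is on the right scale. The scale is cheap to repair afterwards by temperature scaling (Guo et al., 2017). A stopping rule that reacts to it may therefore discard a good model because of a removable defect.

Berta et al. (2025) propose to stop on the refinement error instead. They support this with a study of ridge logistic regression on a high-dimensional Gaussian mixture. Solving the asymptotic equations numerically for three covariance spectra, they find gains of up to 25%. This leaves open whether stopping on the loss is a mild inefficiency or can lose everything that training would have learned. We show that it can lose everything, in the same convex and well-specified model.

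In Section 4, we construct a spectrum with two atoms on which the loss becomes very large before the informative features are used. For $p/n\to r\ge1/2$, the loss minimizer is nearly a coin flip, although the refinement error later falls almost to zero. For $r<1/2$, the loss minimizer keeps a refinement error of order at least $r$. With high probability, this holds over the whole trajectory of both gradient descent and ridge regularization.

In Section 5, we show that the dependence on $r$ is optimal for the ridge path. The best penalty always has limiting excess loss $O(r)$, with a constant that depends on neither the signal strength nor the spectrum.

In Section 6, we consider not stopping at all. On the limiting ridge path, sending the penalty to zero and then recalibrating loses at most a factor $\pi$ in sharpness. In this worst-case sense, stopping on the loss is less safe than never stopping.

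## 2 Related work

**Selection after calibration.** Ranjan et al. (2024) and Berta et al. (2025) select checkpoints by their loss after post-hoc calibration. Zhu and Guo (2026) measure the accuracy lost to raw log-loss selection in fine-tuning and trace it to growing logit norms. Clarté et al. (2023) compare tuning on loss and on error in a teacher-student model, and find the two close.

**Logistic regression paths.** On separable data, the ridge path and gradient descent both converge in direction to the maximum-margin classifier (Rosset et al., 2004; Soudry et al., 2018). Soudry et al. already warn that the validation loss can rise while accuracy improves. Wu et al. (2025) and Buna et al. (2026) prove benefits of well-chosen stopping times. Our question is how far apart two optimally executed stopping rules can be.

**The separability threshold.** Our example lies just beyond the threshold at which the data become linearly separable (Cover, 1965; Candès and Sur, 2020; Mignacco et al., 2020; Deng et al., 2022). The closest construction is that of Beck et al. (2024), who show that logistic regression near this threshold can overfit for a long time before generalizing. Our low-variance block plays the role of their bias term. We tie its size to the margin of the other features. This lets us prove that no point of the path has both a moderate loss and a small refinement error.

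**High-dimensional asymptotics.** Sections 5 and 6 use the fixed-point equations of Mai and Liao (2019), including their separation of directional bias from variance. For the square loss, Tsigler et al. (2025) show under an effective-rank condition, and without label flipping, that additional regularization cannot help much. Theorem 6.1 is a statement of this kind for the logistic loss, with an optimal constant. It needs no effective-rank condition, but uses the isotropic model for the class mean.

## 3 Stopping rules in the Gaussian data model

**Notation.** Let $\sigma$ be the sigmoid and $\ell(v)=\log(1+e^{-v})$. Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. We write $I_0(x)=\Phi(-x)$ and $I_k(x)=\mathbb E(G-x)_+^k$ for $k\geq1$. For $d\in(0,1)$, $x(d)$ is the solution of $I_0(x)=d$. Unlabelled norms are Euclidean or operator norms. "With high probability" (w.h.p.) means with probability tending to one.

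**Model.** We use the model of Berta et al. (2025, Sections 6–7). Labels $y_i\in\{\pm1\}$ are balanced, $x_i\sim\mathcal N(y_i\mu,\Sigma)$, and $p/n\to r>0$. The numbers $\sqrt p\,\mu_j$ are i.i.d. from a fixed law with second moment $c^2>0$. Independently, $\Sigma$ is diagonal with i.i.d. entries from a law $F$ on $[\nu_{\min},\nu_{\max}]\subset(0,\infty)$.

For a weight vector $w$, set
$$m_w=\mu^\top w,\qquad s_w^2=w^\top\Sigma w,\qquad a_w=2m_w/s_w,$$
with $a_0=0$. The error rate of the predictor $\sigma(w^\top x)$ is $\Phi(-a_w/2)$. Its risk and refinement error are
$$\operatorname{Risk}(w)=\mathbb E\,\ell(m_w-s_wG),\qquad \mathcal R(w)=R(|a_w|),\quad\text{where } R(a)=\mathbb E\,\ell(a^2/2-aG).$$
The function $R$ decreases continuously from $\log2$ to $0$. When $a_w>0$, $\mathcal R(w)$ is the risk after optimal temperature scaling (Berta et al., 2025, Section 6). The *sharpness* is $\log 2-\mathcal R(w)$.

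**Training paths.** Let $Z$ have rows $z_i=y_ix_i$, and let $\hat L(w)=\frac1n\sum_i\ell(z_i^\top w)$. We consider two paths.

- *Ridge:* $w_t$ minimizes $\hat L(w)+\frac\lambda2\|w\|^2$, where $t=1/\lambda$.
- *Gradient descent:* $w_0=0$ and $w_{t+\Delta t}=w_t-\Delta t\,\nabla\hat L(w_t)$, for any constant step $0<\Delta t\le4n/\|Z\|^2$.

**The gain.** Both stopping rules are given exact population quantities. Risk-based stopping returns any point $\hat w$ of the path whose risk is within $1/n$ of the infimum. The gain of refinement-based stopping is
$$\operatorname{Gain}=\mathcal R(\hat w)-\inf_t\mathcal R(w_t)\in[0,\log 2].$$
The relative gain is $\operatorname{Gain}/\mathcal R(\hat w)$.

## 4 A worst case for risk-based stopping

For $d\in(0,1/2]$ and $r>0$, define
$$b(d)=\frac{d\,x(d)}{I_1(x(d))},\qquad a_{\rm crit}(r)=2\sqrt{b(\min(r,1/2))}.$$
The number $b(d)$ is the squared signal strength at which an isotropic mixture in $dn$ dimensions becomes separable. Note that $a_{\rm crit}(r)=0$ for $r\ge1/2$. Proofs for this section are in Appendix B.

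**Theorem 4.1.** *For every $r>0$ and $\varepsilon\in(0,1)$, there are $c>0$ and a spectrum $F$ with two atoms such that, w.h.p., both training paths satisfy:*

1. *$\lim_{t\to\infty}\mathcal R(w_t)\le\varepsilon$;*
2. *every $t$ with $\operatorname{Risk}(w_t)\le1/\varepsilon$ has $|a_{w_t}|\le a_{\rm crit}(r)+\varepsilon$.*

**Corollary 4.2.** *For every $r,\varepsilon>0$, there are $c$ and $F$ such that, w.h.p. and on both paths, the relative gain is at least $1-\varepsilon$ and*
$$\operatorname{Gain}\ge\begin{cases}\log2-\varepsilon&\text{if }r\ge1/2,\\ r/5&\text{if }r<1/2.\end{cases}$$

**The construction.** A first block of features has unit variance and separates the training set with a tiny margin $\delta$. A second block is almost noiseless and has a class mean of norm $h$. We take $h^2=T\delta$ for a large fixed $T$, which has three effects.

First, the maximum-margin classifier has $a_w$ of order $T$, so its refinement error is small. Second, no iterate has $|a_w|$ larger than order $T$, so an iterate with bounded risk has bounded logits. Third, bounded logits force a gradient that is bounded away from zero uniformly in $\delta$. Indeed, a constant fraction of the points lie far from the separating hyperplane, even though its margin is tiny. Such a gradient can last only for a bounded time, which is too short to learn features of size $h$.

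**Remark 4.3.** Part 2 of the theorem covers all iterates of moderate risk. The failure therefore cannot be avoided by training longer before selecting, or by accepting any iterate whose loss is within a fixed tolerance of the best.

## 5 A matching upper bound for the ridge path

Let $\nu\sim F$. Given $\lambda,\tau,\eta,\gamma>0$, define
$$m=\mathbb E\frac{\eta c^2}{\lambda+\tau\nu},\qquad s^2=\mathbb E\frac{\eta^2c^2\nu+\gamma r\nu^2}{(\lambda+\tau\nu)^2},\qquad \kappa=\mathbb E\frac{r\nu}{\lambda+\tau\nu}.\tag{1}$$
Let $v=v(G)$ solve $v=m-sG+\kappa\sigma(-v)$, and put $\alpha=\sigma(-v)$. We use the following result of Mai and Liao (2019, Theorem 1), specialized to this model as in Berta et al. (2025, Section 7).

**Theorem 5.1 (Mai and Liao).** *For fixed $\lambda>0$, the ridge estimator satisfies $(m_w,s_w)\to(m,s)$ in probability, where $(\tau,\eta,\gamma)$ is a positive solution of*
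$$\eta=\mathbb E\alpha,\qquad\gamma=\mathbb E\alpha^2,\qquad\tau=\mathbb E\frac{\sigma'(v)}{1+\kappa\sigma'(v)}.\tag{2}$$

The solution is unique (Lemma C.1). We write $a_\lambda=2m/s$ and $\operatorname{Risk}_\lambda=\mathbb E\ell(m-sG)$. The Bayes risk converges to $R(a^*)$, where $a^*=2c\sqrt{\mathbb E\nu^{-1}}$.

**Theorem 5.2.** *There is a universal constant $C$ such that, for all $r$, $c$ and $F$,*
$$\inf_{\lambda>0}\operatorname{Risk}_\lambda\le R(a^*)+Cr.$$
*Consequently, on the ridge path, $\operatorname{Gain}\le2Cr$ w.h.p.*

The proof is in Appendix C. Together with Corollary 4.2, this shows that the largest gain on the ridge path is of order $\min(r,1)$, and that its supremum is exactly $\log2$ for $r\ge1/2$.

## 6 The cost of never stopping

Let $\mathcal S_\lambda=\log2-R(a_\lambda)$ be the limiting sharpness. In this section, $n\to\infty$ is taken before $\lambda\to0$. Proofs are in Appendix D.

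**Theorem 6.1.** *For all $r$, $c$ and $F$,*
$$\liminf_{\lambda\to0}a_\lambda^2\ge\frac1\pi\sup_{\lambda>0}a_\lambda^2,\qquad \liminf_{\lambda\to0}\mathcal S_\lambda\ge\frac1\pi\sup_{\lambda>0}\mathcal S_\lambda .$$
*The constant is optimal in both inequalities, as shown by $\Sigma=I$, $r=1/2$ and $c\to0$.*

The proof uses the effective penalty $\omega_\lambda=\lambda/\tau$ and the following functions of $\omega\geq 0$:
$$A=\mathbb E\frac{c^2}{\omega+\nu},\quad B=\mathbb E\frac{c^2\nu}{(\omega+\nu)^2},\quad d_j=r\,\mathbb E\frac{\nu^j}{(\omega+\nu)^j}\ \ (j=1,2),\quad Q=\frac{A^2}{B+d_2}.$$
The constant comes from a variance inequality.

**Lemma 6.2.** *If $u:\mathbb R\to[0,\infty)$ is nondecreasing and 1-Lipschitz, then*
$$\operatorname{Var}u(G)\le\Big(1-\frac1\pi\Big)\max\{\mathbb Eu'(G),\ \mathbb Eu(G)^2\},$$
*with equality for $u(g)=g_+$.*

**Proposition 6.3.** *The function $Q$ is nonincreasing, and $Q(\omega_\lambda)/\pi\le a_\lambda^2/4\le Q(\omega_\lambda)$ for all $\lambda>0$.*

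We do not know whether $\omega_\lambda$ is monotone in $\lambda$. The next statement is enough for our purpose.

**Proposition 6.4.** *As $\lambda\to0$, $\omega_\lambda$ converges to $\omega_0:=\inf_{\lambda>0}\omega_\lambda$.*

**Remark 6.5.** A direct computation gives $Q(0)/Q(\infty)\le\mathbb E[\nu^2]\,\mathbb E[\nu^{-1}]^2$. By Proposition 6.3, all values of $a_\lambda^2$ are thus within a factor $\pi\,\mathbb E[\nu^2]\,\mathbb E[\nu^{-1}]^2$ of each other. On the limiting ridge path, a gain close to $\log 2$ therefore requires an ill-conditioned covariance, as in our example.

## 7 Conclusion

In the Gaussian model of Berta et al., the advantage of refinement-based stopping can reach the trivial maximum once there are at most two samples per feature. On the ridge path its worst-case size is of order $\min(p/n,1)$, and in the limit never stopping costs at most a factor $\pi$ in sharpness.

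Our examples are ill-conditioned and tuned to the separability threshold, so they do not describe typical gains. Theorems 5.2 and 6.1 are proved for the ridge path only. Their analogues for gradient descent remain open, as does the best constant in front of $r$.

## Appendix A. Truncated Gaussian moments

We have $I_0'=-\varphi$, $I_1'=-I_0$ and $I_2'=-2I_1$. Integration by parts gives
$$I_1=\varphi-xI_0,\qquad I_2=I_0-xI_1,\qquad I_3=2I_1-xI_2 .$$
By these identities and Cauchy–Schwarz,
$$I_0^2-\varphi I_1=I_0I_2-I_1^2\ge0.\tag{3}$$
Hence $I_1/I_0$ is nonincreasing, and $I_2(x)=2\int_x^\infty I_1\le2I_1(x)^2/I_0(x)$. Differentiating then shows that
$$I_2/I_1^2\ \text{ is nondecreasing},\qquad I_2/I_1\ \text{ is nonincreasing}.\tag{4}$$

## Appendix B. Proofs for Section 4

**Lemma B.1.** *Both paths have the following properties.*

*(a) $w_t=Z^\top\beta$ for some $\beta\ge0$ with $\|\beta\|_1\le t$.*

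*(b) $t\|\nabla\hat L(w_t)\|^2\le2\|\nabla\hat L(0)\|\,\|w_t\|$.*

*(c) If $0\notin\operatorname{conv}(z_1,\dots,z_n)$, then $w_t$ converges in direction to the point of smallest norm in this convex hull.*

*Proof.* We have $-\nabla\hat L(w)=\frac1n\sum_i\sigma(-z_i^\top w)z_i$, and the ridge path satisfies $w_t=-t\nabla\hat L(w_t)$. This gives (a).

For the ridge path, convexity gives $t\|\nabla\hat L(w_t)\|^2=-w_t^\top\nabla\hat L(w_t)\le\hat L(0)-\hat L(w_t)$. For gradient descent, $0\preceq\nabla^2\hat L\preceq I/\Delta t$. Each step therefore lowers $\hat L$ by at least $\Delta t\|\nabla\hat L\|^2/2$ and does not increase the gradient norm. In both cases,
$$\tfrac t2\|\nabla\hat L(w_t)\|^2\le\hat L(0)-\hat L(w_t)\le\|\nabla\hat L(0)\|\,\|w_t\|,$$
which is (b).

Part (c) is convergence to the maximum-margin direction on separable data (Rosset et al., 2004; Soudry et al., 2018, Theorem 3), written in dual form. ∎

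We use Gordon's (1985) inequality in the form given by Thrampoulidis et al. (2015). Let $U,V$ be compact subsets of unit spheres, let $f$ be continuous, and let $W,g,g'$ have independent standard normal entries. Then, for all $y$,
$$\mathbb P\Big(\min_{u\in U}\max_{v\in V}\{u^\top Wv+f(u,v)\}<y\Big)\le2\,\mathbb P\Big(\min_{u\in U}\max_{v\in V}\{g^\top u+g'^\top v+f(u,v)\}\le y\Big).$$
The next lemma is the standard margin computation (Stojnic, 2013; Deng et al., 2022), in the form we need. Define
$$\psi_{d,b}(\delta)=\min_{|\rho|\le1}\Big\{\sqrt{I_2(\rho\sqrt b-\delta)}-\sqrt{d(1-\rho^2)}\Big\}.$$
This function is jointly continuous in $(d,b,\delta)$ and increases strictly to $\infty$ in $\delta$.

**Lemma B.2.** *Let $Z_1$ have $n$ independent $\mathcal N(\mu_1,I_{p_1})$ rows, with $p_1/n\to d>0$ and $\|\mu_1\|^2\to b>0$. Fix $\delta>0$. The following hold w.h.p.*

*(a) If $\psi_{d,b}(\delta)<0$, then $\|Z_1^\top\beta\|\ge\delta\|\beta\|_1+\frac12|\psi_{d,b}(\delta)|\sqrt n\,\|\beta\|$ for all $\beta\ge0$.*

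*(b) If $\psi_{d,b}(\delta)>0$, then $\|Z_1^\top\beta\|<\delta$ for some $\beta$ in the probability simplex.*

*(c) If $d\le0.6$, then $\|Z_1w\|_1\ge n/50$ for all unit vectors $w$.*

*Proof.* Below, $w$ ranges over unit vectors and $\beta$ over nonnegative unit vectors, and $g\in\mathbb R^n$, $g'\in\mathbb R^{p_1}$ are standard normal. Uniformly over bounded $x$, we have $\|(\pm g-x\mathbf 1)_+\|/\sqrt n\to\sqrt{I_2(x)}$ in probability. Uniformly over $\rho$, the maximum of $\pm g'^\top w/\sqrt n$ subject to $\mu_1^\top w=\rho\|\mu_1\|$ tends to $\sqrt{d(1-\rho^2)}$.

(a) Apply Gordon's inequality to $\min_\beta\max_w\beta^\top(Z_1w-\delta\mathbf 1)$. The comparison value is at least
$$\max_w\big\{g'^\top w-\|(-g-(\mu_1^\top w-\delta)\mathbf 1)_+\|\big\}=-\sqrt n\,(\psi_{d,b}(\delta)+o_P(1)).$$
The claim follows by homogeneity in $\beta$.

(b) Apply it to $\min_w\max_\beta\beta^\top(\delta\mathbf 1-Z_1w)$. W.h.p. the comparison value equals
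$$\min_w\big\{\|(g-(\mu_1^\top w-\delta)\mathbf 1)_+\|+g'^\top w\big\}=\sqrt n\,(\psi_{d,b}(\delta)+o_P(1)).$$
Thus every unit $w$ has $\min_i(Z_1w)_i<\delta$. By the minimax theorem, the minimum of $\|Z_1^\top\beta\|$ over the simplex equals $\max_{\|w\|\le1}\min_i(Z_1w)_i$, which is less than $\delta$.

(c) Apply it with the inner maximum over $\{\pm n^{-1/2}\}^n$. The comparison value is at least $\min_w\|g+(\mu_1^\top w)\mathbf 1\|_1/\sqrt n-\|g'\|$. This is at least $\sqrt n(\sqrt{2/\pi}-\sqrt{0.6}-o_P(1))$, and $\sqrt{2/\pi}-\sqrt{0.6}>1/50$. ∎

### Proof of Theorem 4.1

Let $r_0=\min(r,1/2)$ and $M=\sqrt{b(r_0)}+1$. Fix $T>10(M+1)$ such that $R(T/10-M-1)\le\varepsilon$. The constants $K_0,K,K'$ below depend only on $r$ and $\varepsilon$. After them we choose $d_0<r_0$ close to $r_0$, then a small eigenvalue $\nu_0$, and finally we let $n\to\infty$.

**Step 1: the parameters.** Put $b=b(d_0)>0$ and $x=x(d_0)$. The function of $\rho$ minimized in $\psi_{d_0,b}(0)$ is convex. At $\rho=\sqrt{xI_1(x)/d_0}$ we have $\rho\sqrt b=x$ and $1-\rho^2=I_2(x)/d_0$. Both its value and its derivative vanish there. Hence $\psi_{d_0,b}(0)=0$, and $\psi_{d,b}(0)<0$ for $d>d_0$. The unique zero $\delta(d)$ of $\psi_{d,b}$ is therefore continuous in $d$, vanishes at $d_0$, and is positive for $d>d_0$.

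For $d\in[d_0,\bar d]$, where $\bar d=\min(r,0.6)$, let $h(d)^2=b(r-d)/d$. We have $h(d)\le h(d_0)\to0$ as $d_0\uparrow r_0$, because either $r-d_0\to0$ or $b(d_0)\to0$.

At $d=d_0$ we have $h^2>T\delta$. At $d=\bar d$ the reverse holds when $d_0$ is close to $r_0$. Indeed, if $r\le0.6$ then $h(\bar d)=0$. Otherwise, taking $\rho=0$ shows that $I_2(-\delta(0.6))\ge0.6$, so $\delta(0.6)$ is at least a positive universal constant. We can thus fix $d\in(d_0,\bar d)$ such that $h=h(d)$ and $\delta=\delta(d)$ satisfy
$$h^2=T\delta .$$
We may assume that $\delta\le h^2\le1/2$ and $\sqrt b<M$. Set $K_0=2+\sqrt r$ and $\zeta=|\psi_{d,b}(\delta/2)|/2>0$, and choose
$$0<\sqrt{\nu_0}\le\min(\delta/3,\ \delta\zeta/K_0).$$
Let $c^2=br/d$. Let $F$ put mass $d/r$ at $1$ and the remaining mass at $\nu_0$.

Subscripts $1$ and $2$ on $\mu$ and $Z$ denote the blocks of variance $1$ and $\nu_0$. Then $p_1/n\to d$, $\|\mu_1\|^2\to b$ and $\|\mu_2\|^2\to h^2$. Write $Z=\mathbf 1\mu^\top+W\Sigma^{1/2}$, with $W$ standard Gaussian. We work on the event where
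$$\|\mu_1\|\le M,\qquad h^2/2\le\|\mu_2\|^2\le2h^2,\qquad\|W\|\le K_0\sqrt n,$$
and where Lemma B.2(a) holds at $\delta/2$, Lemma B.2(b) holds at $2\delta$, and Lemma B.2(c) holds. Its probability tends to one.

**Step 2: all nonnegative combinations.** Let $w=Z^\top\beta$ with $\beta\ge0$ nonzero, and put $N=\|Z_1^\top\beta\|$. Then $N\ge\delta\|\beta\|_1/2+\zeta\sqrt n\|\beta\|$. The second block of $w$ is
$$Z_2^\top\beta=\|\beta\|_1\mu_2+e,\qquad\|e\|\le\sqrt{\nu_0}K_0\sqrt n\|\beta\|\le\delta N.\tag{5}$$
Its norm is at most $3N/\delta$. Therefore
$$N\le s_w\le2N,\qquad\big|m_w-\|\beta\|_1\|\mu_2\|^2\big|\le(\|\mu_1\|+\delta)N.\tag{6}$$
Since $\|\beta\|_1\le2N/\delta$, it follows that
$$|m_w|/s_w\le M+1+4T.\tag{7}$$

**Step 3: the end of the path.** For $\beta$ in the simplex, $N\ge\delta/2$, so Lemma B.1(c) applies. By (5),
$$N^2-2\delta N\le\|Z^\top\beta\|^2-\|\mu_2\|^2\le2N^2+2\delta N.$$
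Some $\beta$ in the simplex has $N\le2\delta$. The minimizer of $\|Z^\top\beta\|$ thus has $N^2-2\delta N\le12\delta^2$, and hence $N\le5\delta$. For this minimizer, (6) gives $m_w/N\ge T/10-M-1>0$ and $a_w\ge m_w/N$. Part 1 follows from the choice of $T$.

**Step 4: iterates with moderate risk.** Suppose that $t>0$ and that $w=w_t$ has risk at most $1/\varepsilon$. Since $\ell(v)\ge(-v)_+$, the risk is at least $s_wI_1(m_w/s_w)$. By (7), both $s_w$ and $|m_w|$ are bounded in terms of $r$ and $\varepsilon$ alone. We also have $\|Zw\|\le\sqrt n(|m_w|+K_0s_w)$ and $\|Z\|\le\sqrt n(M+1+K_0)$. So there is a constant $K$ with
$$\|Zw\|\le K\sqrt n,\qquad\|Z\|\le K\sqrt n.$$

The first block is separable, so there is a unit vector $\bar w$ supported on it with $q=Z\bar w\ge0$. We have $\|q\|_1\ge n/50$ and $\|q\|\le K\sqrt n$. Let $J=\{i:z_i^\top w>100K^2\}$. Then $|J|\le n/(100K)^2$, and Cauchy–Schwarz gives $\sum_{i\in J}q_i\le n/100$. Consequently,
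$$\|\nabla\hat L(w)\|\ge\frac1n\sum_i\sigma(-z_i^\top w)q_i\ge\frac{\sigma(-100K^2)}{100}.$$
This bound does not depend on $\delta$ or $h$. Since $\|\nabla\hat L(0)\|\le K$, Lemma B.1(a,b) and (5) give a constant $K'$ with
$$\|\beta\|_1\le t\le K'\|w\|\le K'(2N+2h\|\beta\|_1).$$
Take $d_0$ so close to $r_0$ that $h\le1/(4K')$. Then $\|\beta\|_1\le4K'N$, and (6) yields
$$|a_w|/2\le\|\mu_1\|+\delta+8K'h^2 .$$
The right side tends to $\sqrt{b(r_0)}$ when we let $n\to\infty$ and then $d_0\uparrow r_0$. This proves part 2. ∎

### Proof of Corollary 4.2

Apply Theorem 4.1 with a small $\varepsilon'$. Both paths start at the origin, so $\operatorname{Risk}(\hat w)\le\log2+1/n\le1/\varepsilon'$. Hence $\mathcal R(\hat w)\ge R(a_{\rm crit}+\varepsilon')$, while $\inf_t\mathcal R(w_t)\le\varepsilon'$. This gives the relative bound and the case $r\ge1/2$.

It remains to show that $R(a_{\rm crit}(r))>r/5$ for $r<1/2$. With $x=x(r)$, Appendix A and $I_3\ge0$ give $b(r)=x^2+xI_2/I_1\le x^2+2$. The density of $G^2$ is log-convex, and hence so is its survival function. Thus
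$$\mathbb P(G^2>x^2+2)\ge\mathbb P(G^2>x^2)\,\mathbb P(G^2>2),$$
which gives $\Phi(-\sqrt{b(r)})\ge0.157\,r$. Finally, $R(a)$ is the mean binary entropy of the calibrated prediction, and the binary entropy of $q$ is at least $2\log2\cdot\min(q,1-q)$. So $R(a)\ge2\log2\cdot\Phi(-a/2)$, and $R(a_{\rm crit}(r))\ge0.21\,r$. ∎

## Appendix C. Proofs for Section 5

Differentiating the equation for $v$ gives $d\alpha/dG=s\sigma'(v)/(1+\kappa\sigma'(v))$. Evaluate $A,B,d_1,d_2$ at $\omega=\omega_\lambda$. Gaussian integration by parts and (1) then give
$$\mathbb E[G\alpha]=s\tau,\quad\kappa\tau=d_1\le r,\quad\lambda\kappa=\omega d_1,\quad m\tau=\eta A,\quad s^2\tau^2=\eta^2B+\gamma d_2.\tag{8}$$
The function $\omega\mapsto\omega d_1(\omega)$ is strictly increasing and vanishes at $0$.

**Lemma C.1.** *The solution of (2) is unique and continuous in $\lambda$. It satisfies $\mathbb E[\alpha v]\ge\lambda s^2/\nu_{\max}>0$.*

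*Proof.* Take two solutions with the same $\lambda$, indexed by $i=1,2$. Set
$$f_i(\nu)=\frac{(\eta_ic,\ \sqrt{r\gamma_i\nu})}{\lambda+\tau_i\nu}\in\mathbb R^2,$$
so that $\mathbb E[\nu\|f_i\|^2]=s_i^2$. By Cauchy–Schwarz and (8),
$$\begin{aligned}\lambda\,\mathbb E\langle f_i,f_j\rangle&=\eta_im_j+\sqrt{\gamma_i\gamma_j}\,\kappa_j-\tau_i\mathbb E[\nu\langle f_i,f_j\rangle]\\&\ge\eta_im_j+\kappa_j\mathbb E[\alpha_i\alpha_j]-\tau_is_is_j=\mathbb E[\alpha_iv_j].\end{aligned}$$
Equality holds for $i=j$, which proves the last claim. It also follows that
$$0\le\lambda\,\mathbb E\|f_1-f_2\|^2\le\mathbb E[(\alpha_1-\alpha_2)(v_1-v_2)].$$
Since $\alpha$ is a strictly decreasing function of $v$, this forces $v_1=v_2$ and $f_1=f_2$. The two solutions therefore agree.

The right sides of (2) are positive and continuous in $(\lambda,\tau,\eta,\gamma)\in(0,\infty)\times[0,1]^3$. Continuity in $\lambda$ follows from compactness and uniqueness. ∎

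**Lemma C.2.** *There is a universal constant $C$ such that $\kappa\le1$ implies $\eta\le\operatorname{Risk}_\lambda\le C\tau$.*

*Proof.* Let $X=m-sG$, so that $X\le v\le X+1$. The first inequality follows from $\sigma(-v)\le\ell(v)\le\ell(X)$.

Since $\sigma'\le1/4$ and $|(\log\sigma')'|\le1$, we have $\tau\ge\frac4{5e}\mathbb E\sigma'(X)$. Moreover, $\ell(z)\le(1+e^2)^2\sigma'(z)$ for $z\ge-2$, and $\ell(z)\le2|z|$ for $z<-2$. The density of $X$ is proportional to $f(z)=\exp(\theta z-z^2/(2s^2))$, where $\theta=m/s^2>0$. It therefore suffices to bound
$$U=\int_{-\infty}^{-2}|z|f(z)\,dz$$
by a universal multiple of $\int\sigma'f$.

Integrating over $[0,\min(s,1)]$ gives $\int\sigma'f\ge\sigma'(1)e^{-1/2}\min(s,1)$. We always have $U\le s^2$, and $U\le4$ if $\theta\ge1/2$.

Suppose that $\theta<1/2$. On $\{X<-2\}$ we have $\alpha v\le-|X|/4$, and elsewhere $\alpha v\le(1+X_+)e^{-X_+}$. Since $\mathbb E[\alpha v]>0$,
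$$U/4\le2+\int_0^\infty(1+z)e^{-z/2}dz=8.$$
In all cases $U\le\min(s^2,32)\le32\min(s,1)$. ∎

### Proof of Theorem 5.2

The quantity $\kappa$ is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$. If $\kappa=1$ for some $\lambda$, then Lemma C.2 and (8) give $\operatorname{Risk}_\lambda\le C\tau\le Cr$, and we are done.

Otherwise $\kappa<1$ for all $\lambda$. Then $\omega_\lambda d_1(\omega_\lambda)\le\lambda$, so $\omega_\lambda\to0$ as $\lambda\to0$. Since $\ell$ is 1-Lipschitz,
$$\operatorname{Risk}_\lambda=\mathbb E\ell(v-\kappa\alpha)\le\mathbb E\ell(v)+\kappa\eta\le\mathbb E\ell(v)+Cr.$$
Let $v^*=(a^*)^2/2-a^*G$. Convexity gives $\ell(v)\le\ell(v^*)+\alpha(v^*-v)$. Using $\mathbb E[\alpha v]>0$ and $s\tau\ge\eta\sqrt B$, we get
$$\mathbb E\ell(v)\le R(a^*)+\eta a^*\big(a^*/2-\sqrt{B(\omega_\lambda)}\big).$$
The last term vanishes as $\lambda\to0$, because $\eta\le1$ and $\sqrt{B(0)}=a^*/2$. This proves the risk bound.

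For the gain, note that $\mathcal R(\hat w)\le\operatorname{Risk}(\hat w)$ and that every refinement error is at least the Bayes risk. It remains to apply Theorem 5.1 at one fixed $\lambda$ with $\operatorname{Risk}_\lambda<R(a^*)+2Cr$. ∎

## Appendix D. Proofs for Section 6

We write $H_x(g)=(g-x)_+$ and omit the argument $G$ inside expectations.

### Proof of Lemma 6.2

Let $f\geq0$ be nonzero, nondecreasing and 1-Lipschitz, and choose $x$ with $I_1(x)=\mathbb Ef$. The function $H_x-f$ has mean zero, is nonpositive up to $x$, and is nondecreasing afterwards. It thus changes sign at most once, from negative to positive. Since $H_x+f$ is nondecreasing, $\mathbb E[(H_x-f)(H_x+f)]\ge0$, that is, $\mathbb Ef^2\le I_2(x)$.

Put $k=\sqrt{2/\pi}$, so that $I_1(0)=k/2$ and $I_2(0)=1/2$. By (4),
$$\mathbb Ef\ge k/2\ \Rightarrow\ \mathbb Ef^2\le\pi(\mathbb Ef)^2,\qquad\mathbb Ef\le k/2\ \Rightarrow\ \mathbb Ef^2\le\mathbb Ef/k.\tag{9}$$
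If $\mathbb Eu\ge k/2$, the first implication gives $\operatorname{Var}u\le(1-1/\pi)\mathbb Eu^2$.

Suppose now that $\mathbb Eu<k/2$. Let $\mathbb E_\pm$ denote expectation given $\pm G>0$. Let $V_\pm$ be the conditional variances of $u$, and $C_\pm$ its conditional covariances with $G$. Set
$$y=\mathbb E_+u-u(0)\geq0,\qquad z=u(0)-\mathbb E_-u\geq0 .$$
Then $y+z+2\mathbb E_-u=2\mathbb Eu\le k$, and
$$\operatorname{Var}u=\frac{V_++V_-}2+\frac{(y+z)^2}4,\qquad\mathbb Eu'=\mathbb E[Gu]=\frac{C_++C_-}2+\frac{k(y+z)}2 .$$
We use four bounds.

- $C_\pm\ge V_\pm$, because $u$ and $G-u$ are both nondecreasing in $G$.
- $V_-\le z\,\mathbb E_-u\le z(k-y-z)/2$, because $0\le u\le u(0)$ on $\{G<0\}$.
- $V_+\le\operatorname{Var}(G\mid G>0)=1-k^2$, because $u$ is 1-Lipschitz.
- $V_+\le y/k-y^2$, by (9) applied to $(u-u(0))_+$.

The first two bounds give $2[(1-1/\pi)\mathbb Eu'-\operatorname{Var}u]\ge P(z)$, where
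$$P(z)=\Big(1-\frac1\pi\Big)k(y+z)-\frac{(y+z)^2}2-\frac{V_+}\pi-\frac{z(k-y-z)}{2\pi}.$$
With $y$ and $V_+$ held fixed, $P$ is concave on $[0,k-y]$. The last two bounds and $k^2=2/\pi$ give
$$P(0)\ge\Big(\frac12-\frac1\pi\Big)y(k-y)\ge0,\qquad P(k-y)\ge\frac{k^2}2-\frac1\pi=0.$$
Hence $P(z)\ge0$. For $u=H_0$, both sides of the lemma equal $(1-1/\pi)/2$. ∎

### Proof of Proposition 6.3

Let $u=\kappa\alpha/s$, viewed as a function of $G$. It is positive, and $u'=\kappa\sigma'(v)/(1+\kappa\sigma'(v))\in(0,1)$. The identities (8) become
$$\mathbb Eu'=d_1,\qquad d_1^2=B(\mathbb Eu)^2+d_2\,\mathbb Eu^2,\qquad a_\lambda/2=A\,\mathbb Eu/d_1.\tag{10}$$
It follows that
$$\frac{a_\lambda^2}{4Q}=1-\frac{d_2}{d_1^2}\operatorname{Var}u.$$
By (10) and $d_2\le d_1$, we have $d_1^2/d_2\ge\max\{\mathbb Eu',\mathbb Eu^2\}$. Lemma 6.2 places the displayed ratio in $[1/\pi,1]$.

For monotonicity, let $\tilde{\mathbb E}$ be expectation under the law proportional to $F(d\nu)/(\omega+\nu)$. Put $f_j=\nu^j/(\omega+\nu)$ for $j=0,1,2$. The logarithmic derivatives of $B/A^2$ and $d_2/A^2$ in $\omega$ are
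$$2\big(\tilde{\mathbb E}f_0-\tilde{\mathbb E}[f_0f_j]/\tilde{\mathbb E}f_j\big)$$
for $j=1$ and $j=2$ respectively. Both are nonnegative, since $f_0$ decreases in $\nu$ while $f_1$ and $f_2$ increase. Thus $1/Q$ is nondecreasing. ∎

### Proof of Proposition 6.4

For $0<d'\le d<1$ and $x=x(d)$, let
$$D(d,d')=\frac{d^2-d'I_2(x)}{I_1(x)^2}.$$
On the interval $\{\omega>0:d_1(\omega)<1\}$, which contains every $\omega_\lambda$ by (10), define $\Lambda(\omega)=D(d_1,d_2)-B$.

**Step 1: $\Lambda$ is strictly increasing.** The function $D$ decreases in $d'$. By (3), its derivative in $x$ at fixed $d'$ is
$$2(d-d')(I_0I_2-I_1^2)/I_1^3\ge0,$$
so it is nonincreasing in $d$. The claim follows because $d_1$, $d_2$ and $B$ strictly decrease in $\omega$, and $d_2\le d_1$.

**Step 2: $\Lambda(\omega_\lambda)\ge0$ for every $\lambda$.** Let $x=x(d_1)$ and $H=H_x$, and evaluate $I_1,I_2$ at $x$. Let $\Delta=\mathbb Eu-I_1$. The function $u'-H'$ has Gaussian mean zero. It is positive to the left of $x$ and negative to the right. Since the Mills ratio $I_0/\varphi$ is decreasing,
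$$\Delta=u(-\infty)+\int(u'-H')(g)\,I_0(g)\,dg\ge0.$$
Write $H=(G-x)+(x-G)_+$ and use $\mathbb E[G(u-H)]=0$. This gives $\mathbb E[H(u-H)]\ge-x\Delta$, and hence $\mathbb Eu^2-I_2\ge-2x\Delta$. By (10),
$$I_1^2\Lambda=B\big((\mathbb Eu)^2-I_1^2\big)+d_2(\mathbb Eu^2-I_2)\ge2\Delta(BI_1-d_2x).$$
This settles the case $BI_1\ge d_2x$. Otherwise $x>0$, and
$$I_1^2\Lambda\ge d_1(d_1-I_2)-BI_1^2=I_1(d_1x-BI_1)>0.$$

**Step 3: positive limit points are zeros of $\Lambda$.** Consider a sequence $\lambda\to0$ along which $\omega_\lambda\to\bar\omega\in(0,\infty]$. By (10),
$$\frac{r^2\nu_{\min}^2}{c^2\nu_{\max}+r\nu_{\max}^2}\le\frac{d_1^2}{B+d_2}\le\mathbb Eu^2\le\frac{d_1^2}{d_2}\le r.$$
The functions $u$ are 1-Lipschitz. Along a subsequence they therefore converge, locally uniformly and in Gaussian $L^2$, to a nonzero, nonnegative, nondecreasing function $\bar u$.

By (8), $\lambda\kappa$ stays bounded away from zero, so $\kappa\to\infty$. Lemma C.1 and $\alpha v\le1$ give $\lambda s^2\le\nu_{\max}$. Hence $s^2/\kappa$ is bounded and $s/\kappa\to0$. Thus $\alpha=su/\kappa\to0$ and $v\to\infty$ pointwise. Since $v=s(a_\lambda/2-G+u)$ and $a_\lambda^2\le4Q(0)$, this forces $s\to\infty$. Consequently,
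$$u'=\frac{su(1-\alpha)}{1+su(1-\alpha)}\to1\quad\text{wherever }\bar u>0.$$
So $\bar u=H_x$ for some real $x$. Passing to the limit in (10) gives $d_1(\bar\omega)=\mathbb E[GH_x]=I_0(x)\in(0,1)$. In particular $\bar\omega$ is finite, and the second identity in (10) gives $\Lambda(\bar\omega)=0$.

By the three steps, every limit point of $\omega_\lambda$ as $\lambda\to0$ is at most $\omega_{\lambda'}$ for every $\lambda'>0$. It therefore equals $\omega_0$. ∎

### Proof of Theorem 6.1

Propositions 6.3 and 6.4 give $\sup_\lambda a_\lambda^2\le4Q(\omega_0)$ and $\liminf_{\lambda\to0}a_\lambda^2\ge4Q(\omega_0)/\pi$. This is the first inequality.

The sharpness $\log2-R(a)$ is the mutual information between a uniform sign $Y$ and $aY/2+G$. Its derivative with respect to $a^2/4$ is half the minimum mean-square error for estimating $Y$ (Guo et al., 2005). That error is positive, nonincreasing, and tends to $1$ as $a\to0$. So the sharpness is increasing and concave in $a^2$, and is asymptotic to $a^2/8$ as $a\to0$. The second inequality follows.

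For optimality, take $\Sigma=I$ and $r=1/2$. By (10),
$$\frac{a_\lambda^2}4=\frac{c^4}{c^2+\chi_\lambda/2},\qquad \chi_\lambda=\frac{\mathbb Eu^2}{(\mathbb Eu)^2}=\frac\gamma{\eta^2}\ge1.$$
As $\lambda\to\infty$, we have $\alpha\to1/2$ and $\chi_\lambda\to1$.

At the other end, $\Lambda(0+)=D(\frac12,\frac12)-c^2=-c^2<0$, so $\omega_0>0$ by Step 2. Step 3 then gives $\Lambda(\omega_0)=0$ and
$$\lim_{\lambda\to0}\chi_\lambda=I_2(x)/I_1(x)^2,\qquad x=x(d_1(\omega_0)).$$
For fixed $\omega>0$ we have $d_1<1/2$, so $D(d_1,d_2)\ge D(d_1,d_1)=b(d_1)>0$, while $B\to0$ as $c\to0$. Hence $\omega_0\to0$ and $x\to0$ as $c\to0$, and the displayed limit tends to $I_2(0)/I_1(0)^2=\pi$.

The ratio $\lim_{\lambda\to0}a_\lambda^2/\sup_\lambda a_\lambda^2$ therefore tends to $1/\pi$. Since $\sup_\lambda a_\lambda\to0$, the ratio of the sharpness values has the same limit. ∎
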